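# Minimax Rates for Offline Dynamic Pricing with Unit-Demand Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm posts prices in $[a,1]$ for $T$ periods, where $a\in(0,1)$ is fixed. Each customer buys in at most one period, and her valuations may be arbitrarily correlated across periods. The firm learns from $N$ independent purchase records at non-adaptively chosen prices. We determine the minimax revenue gap, over all such designs and all pricing rules, in two regimes.

If the demand distribution is $L$-Lipschitz from the sup-norm to the Wasserstein metric, with $L\ge1$, then for large $T$ and $N\le e^{c\sqrt T}$ the gap has order $\min\{1,L/\ln(2+\log_TN)\}$. Thus polynomially many records suffice for fixed $L$ and fixed accuracy. Without a Lipschitz assumption, the gap stays bounded away from zero up to $e^{c\sqrt T}$ records, and it equals $\exp(-\Theta((\ln N/\sqrt T)^{2/3}))$ for $C\sqrt T\le\ln N\le T^2$. Below this threshold, no method improves asymptotically on the worst-case revenue ratio of a single flat price.

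The upper bounds are attained by decision-dependent distributionally robust optimization (DD-DRO) with signed interpolation weights. Its certificates are valid without knowledge of $L$. The results concern sample size, not running time.

## I. Introduction

A price schedule changes the demand it will face, so a firm that relies on old records must predict demand at schedules it has never posted. An electric vehicle charging station is a typical example. It announces a price for each period, and each driver decides when to charge, if at all. We ask how much data the operator needs, without a parametric demand model, as the horizon grows.

### A. Pricing under Decision-Dependent Uncertainty

Qu, Jia and You [1] treat this problem by DD-DRO. They assume that the demand distribution is Lipschitz in the Wasserstein metric, interpolate the observed distributions with nonnegative weights, and optimize against a ball around the interpolant.

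Their optimality bound contains the covering radius of the logged prices. In the sup-norm, fewer than $2^T$ points cover a $T$-dimensional box no better than its center does, because two vertices must share a nearest point. This term therefore stays constant until the dataset is exponentially large. We show that the true requirement is very different when demand comes from customers who each choose their best period.

### B. Nonparametric Choice Models

Pricing and assortment planning under general preference distributions were developed in [2], [3], and robust formulations based on transaction data appear in [4], [5].

The closest result to ours is by Chierichetti, Giacchini, Kumar, Panconesi and Tomkins [6]. They show that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items to constant error. Their lower bound restricts the size of the menus and concerns prediction. Ours permit arbitrary price vectors, count the records, and concern the revenue of a single decision.

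We use several known tools:

- Our first interpolation scheme is a version of the Block–Marschak sums [7] for prices.
- The second uses approximate inclusion–exclusion [8], [9], in the spirit of [6].
- The lower bounds use Chebyshev moment matching, as in [10]. The idea of hiding a moment-matching pair among random coordinates comes from lower bounds for set disjointness [11], [12].

Adaptive queries can beat the $\sqrt n$ exponent in a related learning problem [13]. We make no claim about online pricing.

### C. Contributions

For unit-demand customers and non-adaptive data, we prove the following.

- **Consideration sets.** The Wasserstein–Lipschitz assumption, taken in the sup-norm, forces all but an $\varepsilon$ fraction of customers to choose among $e^{O(L/\varepsilon)}$ periods, whatever the horizon (Theorem 2).
- **Minimax rates.** We give matching upper and lower bounds on the revenue gap in the two regimes above (Theorem 1). The upper bounds use specified logging designs. The lower bounds hold for every non-adaptive design.
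- **The value of time-varying prices.** Without a bound on $L$, the worst-case advantage of dynamic over flat pricing appears only at $e^{\Theta(\sqrt T)}$ records (Theorem 7).

## II. Overview: The Offline Pricing Problem

Fix $a\in(0,1)$ and let $\mathcal X=[a,1]^T$. A customer has valuations $v\in\mathbb R^T$ drawn from an unknown law, which we call the *population*.

An *offer* $(t,p)$ is period $t$ at price $p$, and its surplus is $v_t-p$. Opting out has surplus and price zero. The customer ranks these alternatives by surplus, breaking ties by higher price and then by smaller period. We write $\succ$ for this strict order. Facing $x\in\mathcal X$, she takes her best alternative.

Her demand $\xi$ lies in $\Xi=\{0,e_1,\dots,e_T\}$ and has distribution $Q(x)$. Put
$$q(x)=\mathbb E_{Q(x)}\xi,\qquad R(x)=x^\top q(x),\qquad J^\star=\sup_{x\in\mathcal X}R(x).$$
With the $\ell_1$ ground metric, $\Xi$ is a star centered at $0$. Hence $d_W(Q(x),Q(y))=\|q(x)-q(y)\|_1$.

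**Assumption 1.** For all $x,y\in\mathcal X$, $\ d_W(Q(x),Q(y))\le L\|x-y\|_\infty$.

This is Assumption 2 of [1] for these two metrics. A mixture of logit models with price sensitivity at most $L$ satisfies it for every $T$. The value $L=\infty$ means that no assumption is made.

An *offline method* chooses $x_1,\dots,x_N\in\mathcal X$, possibly at random, before seeing any demand. It observes one independent customer at each $x_n$ and returns $\hat x_N\in\mathcal X$. The minimax gap is
$$\mathcal G(N,T,L)=\inf_{\text{methods}}\ \sup_{\text{populations}}\ \mathbb E\,[J^\star-R(\hat x_N)],$$
where the populations satisfy Assumption 1.

**Theorem 1 (Minimax Gap).** There are $c,C,T_0>0$, depending only on $a$, such that the following hold for $T\ge T_0$.

(i) If $L\in[1,\infty]$ and $1\le N\le e^{c\sqrt T}$, then
$$c\,\Psi\le\mathcal G(N,T,L)\le C\,\Psi,\qquad \Psi=\min\Big\{1,\frac{L}{\ln(2+\log_TN)}\Big\}.$$

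(ii) If $C\sqrt T\le\ln N\le T^2$, then
$$e^{-C\kappa}\le\mathcal G(N,T,\infty)\le e^{-c\kappa},\qquad \kappa=\Big(\frac{\ln N}{\sqrt T}\Big)^{2/3}.$$

In particular, fix a sufficiently small accuracy $\varepsilon$ and let $T$ grow. For fixed finite $L\ge1$, the number of records needed is $T^{\exp(\Theta(L/\varepsilon))}$. For $L=\infty$ it is $\exp(\Theta(\sqrt T\ln^{3/2}(1/\varepsilon)))$.

## III. Interpolation-Based DD-DRO with Signed Weights

Fix $\delta,\beta\in(0,1)$. Let $\Gamma$ consist of $\lceil\delta^{-2}\rceil+1$ equally spaced prices from $a$ to $1$. Each scheme below supplies a nominal demand $\hat q(x)\in\mathbb R^T$ for $x\in\Gamma^T$ and a radius $r_N$.

**Definition 1 (Ambiguity Set).** Let $\mathcal P(x)$ be the set of distributions $P$ on $\Xi$ with
$$\sum_{t=1}^T\big(\hat q_t(x)-P(\{e_t\})\big)_+\le r_N.$$
If this set is empty, replace it by all distributions on $\Xi$. Define
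$$\hat J_N=\max_{x\in\Gamma^T}\ \min_{P\in\mathcal P(x)}\mathbb E_P[x^\top\xi],\tag{DD-DRO}$$
and let $\hat x_N$ be a maximizer.

The set is a one-sided Wasserstein ball. It limits how much of the nominal demand can fail to appear.

The first scheme posts the lowest price in all but a few periods. For $S\subseteq[T]$, let $x^S$ equal $x$ on $S$ and $a$ elsewhere.

**Definition 2 (Scheme A).** Fix an integer $w\ge3$. Let $\mathcal E$ be the set of vectors in $\Gamma^T$ with at most $w+1$ coordinates above $a$, so that $|\mathcal E|\le(T|\Gamma|)^{w+1}$. Post each $y\in\mathcal E$ exactly $n=\lfloor N/|\mathcal E|\rfloor\ge1$ times, and let $\tilde q(y)$ be its empirical mean demand. Set
$$\hat q_t(x)=\sum_{\substack{B\subseteq[T]\setminus\{t\}\\|B|\le w}}\ \sum_{S\subseteq B}(-1)^{|B\setminus S|}\,\tilde q_t\big(x^{S\cup\{t\}}\big),\tag{1}$$
$$r_N=T(2T)^w\sqrt{\frac{\ln(2T|\mathcal E|/\beta)}{2n}}.$$

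The second scheme posts the highest price in all but a few periods. Its weights come from a polynomial constructed in Appendix A.

**Lemma 1.** For integers $1\le\ell\le T$ there is a polynomial $\varphi(z)=\sum_{j=0}^kc_jz^j$ with $\varphi(1)=1$ and
$$\sum_{i=1}^T|\varphi(1-i/T)|\le2^{-\ell},\qquad k\le C\sqrt{T\ell},\qquad\sum_j|c_j|\le e^{C\sqrt{T\ell}},$$
where $C$ is an absolute constant.

**Definition 3 (Scheme B).** Independently for each record $n$, draw $j$ uniformly from $\{0,\dots,k\}$. Then draw $j$ independent uniform pairs $(t_i,\gamma_i)\in[T]\times\Gamma$. In period $t$ post $\min\{\gamma_i:t_i=t\}$, or $1$ if $t$ was not drawn. Give the record the weight
$$\omega_n(x)=\frac{(k+1)\,|\Gamma|^j\,c_j}{N}\ \mathbf 1[\gamma_i=x_{t_i}\text{ for all }i\le j].$$
With $M=(k+1)|\Gamma|^k\max_j|c_j|$, set
$$\hat q(x)=\sum_{n=1}^N\omega_n(x)\xi_n,\qquad r_N=2^{1-\ell}+M\sqrt{\frac{2\big(T\ln(2|\Gamma|)+\ln(1/\beta)\big)}{N}}.$$

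Neither scheme uses $L$.

## IV. Theoretical Guarantees

### A. A Consequence of the Lipschitz Assumption

For a given customer, let $b$ be her choice when every price equals $1$, and put
$$W=\#\{t:(t,a)\succ b\}.$$
At any $x\in\mathcal X$ she chooses either $b$ or one of these $W$ periods.

**Theorem 2 (Small Consideration Sets).** Under Assumption 1, for every integer $w\ge3$,
$$\mathbb P(W>w)\le\frac{8L(1-a)}{\ln(w/2)}.$$

The proof applies random exponential discounts, as in [14]. A customer with many relevant periods is then nearly indifferent between her best two, and Assumption 1 limits the mass of such customers.

*Proof.* Put $K=\ln(w/2)/(1-a)$ and $\pi(e)=\max\{a,1-e_+\}$. Let $E_1,\dots,E_T$ be independent exponential variables of rate $K$, and let $X_t=\pi(E_t)$. Then $\mathbb P(X_t=a)=2/w$.

Let $z_t$ be the customer's best alternative at $X$ outside period $t$, and let
$$F_t=\{(t,X_t)\succ z_t\succ b\}.$$
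These events are disjoint. One of them occurs whenever at least two of her $W$ periods have price $a$. A binomial variable with parameters $(w,2/w)$ has median $2$, so
$$\sum_t\mathbb P(F_t)\ge\tfrac12\mathbb P(W>w).\tag{2}$$

Condition on $v$ and $(E_s)_{s\ne t}$, and suppose $z_t\succ b$. The set $I=\{e\in\mathbb R:(t,\pi(e))\succ z_t\}$ is closed upward. It excludes $0$, since $(t,1)\preceq b$. By memorylessness, for $h>0$,
$$\mathbb P(E_t\in I,\ E_t-h\notin I)=(1-e^{-Kh})\,\mathbb P(E_t\in I).\tag{3}$$

Take an independent uniform subset $S\subseteq[T]$. Let $X'_t=\pi(E_t-h)$ on $S$ and $X'_t=X_t$ elsewhere. Only prices in $S$ rise, each by at most $h$, so no customer moves into $S$.

On $F_t$, the alternative $z_t$ is a period, because $b$ is at least as good as opting out. With probability $1/4$, the set $S$ contains $t$ and omits that period. If also $E_t-h\notin I$, the customer leaves $S$ for $z_t$. Assumption 1, (2) and (3) give
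$$Lh\ge\mathbb E\sum_{t\in S}\big(q_t(X)-q_t(X')\big)\ge\tfrac18(1-e^{-Kh})\,\mathbb P(W>w).$$
Divide by $h$ and let $h\downarrow0$. ∎

### B. High-Probability Coverage of the Ambiguity Set

**Theorem 3 (Coverage).** For every population and either scheme, with probability at least $1-\beta$, $Q(x)\in\mathcal P(x)$ for all $x\in\Gamma^T$.

*Proof.* We find $\bar q(x)$, with $\bar q(x)\le q(x)$ coordinatewise, such that with probability at least $1-\beta$,
$$\|\hat q(x)-\bar q(x)\|_1\le r_N\quad\text{for all }x\in\Gamma^T.\tag{4}$$
This implies coverage.

*Scheme A.* Let $\bar q=\mathbb E\hat q$. The sum (1) has at most $(2T)^w$ terms. Hoeffding's inequality for the $T|\mathcal E|$ empirical means therefore gives (4).

Fix a customer and the offer $o=(t,x_t)$. Let $I_0$ indicate that $o$ beats opting out, and let $I_s(p)=\mathbf 1[o\succ(s,p)]$. At prices $y$ with $y_t=x_t$, her demand in period $t$ is $I_0\prod_{s\ne t}I_s(y_s)$. Her contribution to the inner sum in (1) is thus
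$$I_0\prod_{s\notin B\cup\{t\}}I_s(a)\ \prod_{s\in B}\big(I_s(x_s)-I_s(a)\big).$$
Since $I_s(a)\le I_s(x_s)$, this is the indicator that she buys $t$ at $x$ and that $\{s\ne t:(s,a)\succ o\}=B$.

If she buys $t$, then $o\succeq b$, so this set has at most $W$ elements. Summing over $B$ and $t$ yields
$$\bar q(x)\le q(x),\qquad\|q(x)-\bar q(x)\|_1\le\mathbb P(W>w).\tag{5}$$

*Scheme B.* Let $\bar q=q$. Let $Y_j$ equal $x$ on $j$ independently drawn uniform periods and $1$ elsewhere. By the choice of weights, $\mathbb E\hat q(x)=\sum_jc_j\,\mathbb E\,q(Y_j)$.

Fix a customer. List the periods with $(t,x_t)\succ b$ as $s_1,\dots,s_d$, best first. At $Y_j$ she buys $s_i$ with probability $(1-\frac{i-1}T)^j-(1-\frac iT)^j$. If no $s_i$ is drawn, she chooses $b$, whose demand vector we denote by $\xi_b$. With $\varphi_i=\varphi(1-i/T)$, her contribution to $\mathbb E\hat q(x)$ is
$$\sum_{i=1}^d(\varphi_{i-1}-\varphi_i)e_{s_i}+\varphi_d\,\xi_b.$$
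Her demand at $x$ is $e_{s_1}$ if $d\ge1$, and $\xi_b$ otherwise. As $\varphi_0=1$, the $\ell_1$ error is at most $2\sum_{i\ge1}|\varphi_i|\le2^{1-\ell}$.

For each $x$ and $u\in\{\pm1\}^T$, the variable $u^\top\hat q(x)$ is an average of $N$ independent variables in $[-M,M]$. Hoeffding's inequality and a union bound over the $(2|\Gamma|)^T$ pairs give (4). ∎

### C. Out-of-Sample and Optimality Guarantee

**Theorem 4 (Out-of-Sample Performance).** With probability at least $1-\beta$,
$$\hat J_N\le R(\hat x_N)\le J^\star\le\hat J_N+3\delta+2r_N+\Delta.$$
For Scheme B, $\Delta=0$. For Scheme A, $\Delta=\mathbb P(W>w)$, which is at most $8L/\ln(w/2)$ under Assumption 1.

*Proof.* Work on the event (4). Coverage gives the first inequality, and the second is the definition of $J^\star$. Since prices lie in $[0,1]$, (4) and (5) show that every $x\in\Gamma^T$ and $P\in\mathcal P(x)$ satisfy
$$\mathbb E_P[x^\top\xi]\ge x^\top\hat q(x)-r_N\ge R(x)-2r_N-\Delta.$$

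It remains to show $\max_{\Gamma^T}R\ge J^\star-3\delta$. We use the discounting argument attributed to Nisan (see [15]). Given $x\in\mathcal X$, round $a+(1-\delta)(x_t-a)$ down to $x'_t\in\Gamma$. The discount $d_t=x_t-x'_t$ lies in $[\delta(x_t-a),\delta(x_t-a)+\delta^2]$.

A customer who buys $t$ at $x$ buys some $s$ at $x'$, and comparing her two choices gives $d_s\ge d_t$. Hence $x_s\ge x_t-\delta$, and she pays $x'_s\ge x_t-3\delta$. ∎

*Proof of the upper bounds in Theorem 1.* For (i), use Scheme A with $w=\lfloor\sqrt{\log_TN}\rfloor$ and $\delta=\beta=1/w$. We have $r_N\le1/w$ whenever $\ln N\ge C_1w\ln(Tw)$, for an absolute constant $C_1$. Since $\ln N\ge w^2\ln T$, this holds once $w$ exceeds an absolute constant. The expected gap is then at most
$$\frac6w+\frac{8L}{\ln(w/2)}\le\frac{CL}{\ln(2+\log_TN)}.$$
The gap is also at most $1$. This covers smaller $w$, for which $\Psi$ is bounded below.

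For (ii), use Scheme B with $\delta=\beta=2^{-\ell}$. Then $\ln|\Gamma|=O(\ell)$ and $\ln M=O(\sqrt T\ell^{3/2})$. So $r_N\le3\cdot2^{-\ell}$ whenever $\ln N\ge C_2\sqrt T\ell^{3/2}$, for an absolute constant $C_2\ge1$. The expected gap is then at most $10\cdot2^{-\ell}$. Take $\ell=\lfloor C_2^{-2/3}\kappa\rfloor$, which is at most $T$. ∎

### D. Matching Lower Bounds

Write $H_a=1+\ln(1/a)$. The next two theorems are proved in Appendices C and D.

**Theorem 5 (Below the Threshold).** For each $\eta\in(0,1/2)$ there are $c,C,T_0>0$ with the following property. Let $T\ge T_0$, $1\le N\le e^{c\sqrt T}$ and $\rho\in(0,1]$. For every offline method there is a population that satisfies Assumption 1 with constant $C\rho\ln(2+\log_TN)$ and has
$$J^\star\ge\rho\,(aH_a-4\eta),\qquad\mathbb E\,R(\hat x_N)\le\rho\,(a+10\eta).$$
The population is a mixture of logit models with random consideration sets.

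**Theorem 6 (Above the Threshold).** There are $C,T_0$, depending only on $a$, such that $\mathcal G(N,T,\infty)\ge e^{-C\kappa}$ whenever $T\ge T_0$ and $16\le\kappa\le T$.

Theorem 6 is the lower bound in Theorem 1(ii). For (i), apply Theorem 5 with
$$\eta=\frac{a\ln(1/a)}{28},\qquad \rho=\min\Big\{1,\frac{L}{C\ln(2+\log_TN)}\Big\}.$$
The resulting gap is at least $\rho\,a\ln(1/a)/2$. This completes the proof of Theorem 1.

### E. Computation

For a given $x$, the nominal demand can be computed in time polynomial in $N$ and $T$ under the parameter choices above. The inner problem of (DD-DRO) is a linear program with $O(T)$ variables. The outer problem is a search over $\Gamma^T$, for which we claim no efficient algorithm. The lower bounds allow unlimited computation.

## V. Case Study: Dynamic versus Flat Pricing

An operator can always charge one price in every period. The best flat price earns at least $J^\star/H_a$, a classical guarantee (see [16]). Below the threshold, this cannot be improved.

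**Theorem 7.** Fix $a$ and $\varepsilon>0$, and allow all populations. There are $N_0,c,C,T_0>0$ such that for $T\ge T_0$:

1. With $N_0$ records, a flat price earns at least $J^\star/H_a-\varepsilon$ in expectation on every population.
2. With at most $e^{c\sqrt T}$ records, every offline method earns at most $(1/H_a+\varepsilon)J^\star$ in expectation on some population with $J^\star\ge a$.
3. With $e^{C\sqrt T}$ records, (DD-DRO) earns at least $J^\star-\varepsilon$ in expectation on every population.

*Proof.* Let $R_{\rm flat}$ be the best flat revenue. A customer who pays at least $p>0$ under some schedule also buys at the flat price $\max\{p,a\}$. Hence
$$J^\star\le\int_0^1\frac{R_{\rm flat}}{\max\{p,a\}}\,dp=H_aR_{\rm flat}.$$
Rounding a flat price down to a grid of mesh $\varepsilon/2$ loses at most $\varepsilon/2$. By Hoeffding's inequality, testing each grid price a number of times independent of $T$ finds one within $\varepsilon/2$ of the best in expectation. This proves part 1.

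Part 2 is Theorem 5 with $\rho=1$ and small $\eta$. Part 3 is Theorem 4 for Scheme B with $\ell$ fixed. ∎

For example, suppose prices may vary by a factor of four, so that $1/H_a\approx0.42$. The best worst-case share of optimal revenue is then asymptotically about $42\%$ when $\ln N=o(\sqrt T)$ and $N\to\infty$. It approaches $100\%$ when $\ln N/\sqrt T\to\infty$. Both guarantees hold up to a vanishing additive error.

## VI. Conclusion

For unit-demand customers, offline pricing does not require covering the price space. Wasserstein continuity limits how many periods most customers consider, and signed interpolation turns this into a sample size polynomial in the horizon. The degree of that polynomial must grow exponentially in $L/\varepsilon$. Without continuity, the critical sample size is $e^{\Theta(\sqrt T)}$.

We have not determined the sharp rate above the threshold for finite $L$, where only the upper bounds apply. Customers who buy several periods, and congestion between customers, also remain open.

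## Appendix

Throughout, $\mathcal T_m$ is the Chebyshev polynomial of degree $m$.

### A. Proof of Lemma 1

Let $m=\lceil\sqrt{4eT/\ell}\,\rceil$ and define the polynomials
$$F(z)=\frac{1-\mathcal T_m(2z-1)}{2m^2(1-z)},\qquad\varphi(z)=F(z)^{\ell+2}\prod_{j=1}^\ell\Big(1-\frac{T(1-z)}j\Big).$$
Since $\mathcal T_m'(1)=m^2$, we have $F(1)=\varphi(1)=1$. The degree of $\varphi$ is at most $m(\ell+2)=O(\sqrt{T\ell})$.

For $1\le i\le T$ we have $0\le F(1-i/T)\le\ell/(4ei)$. At $z=1-i/T$ the product vanishes if $i\le\ell$. Otherwise its absolute value is $\binom{i-1}{\ell}\le(ei/\ell)^\ell$. Hence
$$\sum_{i=1}^T|\varphi(1-i/T)|\le4^{-\ell}\sum_{i>\ell}(\ell/i)^2\le\ell\,4^{-\ell}\le2^{-\ell}.$$

The $\ell_1$ norm of the coefficients is submultiplicative. All roots of $F$ lie in $[0,1]$, so its coefficient norm is $|F(-1)|\le6^m$. The $j$th linear factor has norm at most $2T/j$. Thus
$$\sum_j|c_j|\le6^{m(\ell+2)}(2eT/\ell)^\ell=e^{O(\sqrt{T\ell})}.\qquad∎$$

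### B. Moment Matching

**Lemma 2.** For an integer $k\ge1$ and $h\in(0,1/2]$, there are probability measures $\mu^0,\mu^1$ on $[0,1]$ with equal moments up to order $k$ such that
$$\mu^0(\{0\})\ge e^{-3k\sqrt h},\qquad\mu^1([h,1])=1.$$

*Proof.* Rescale $\mathcal T_k$ to $[h,1]$, and let $y_0,\dots,y_k$ be its extremal points. Lagrange interpolation gives $f(0)=\sum_i\alpha_if(y_i)$ for every polynomial $f$ of degree at most $k$. The $\alpha_i$ sum to one and alternate in sign. Applying the identity to the rescaled $\mathcal T_k$ gives
$$\Lambda:=\sum_i|\alpha_i|=\mathcal T_k\Big(\frac{1+h}{1-h}\Big)\le\Big(\frac{1+\sqrt h}{1-\sqrt h}\Big)^k\le e^{3k\sqrt h}.$$
The measures $\delta_0+\sum_i(\alpha_i)_-\delta_{y_i}$ and $\sum_i(\alpha_i)_+\delta_{y_i}$ have equal moments up to order $k$. Each has mass $(1+\Lambda)/2\le\Lambda$. Normalize them. ∎

### C. Proof of Theorem 5

We hide one set of periods on which price discrimination works among several on which it fails.

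*Step 1: Parameters.* Put $m=\lceil1/\eta\rceil$, $r=m^2+1$ and $\gamma=\eta/m$. For an integer $k\ge2$, chosen in Step 7, apply Lemma 2 with $h=(\gamma/(3k))^2$. Then $\mu^0(\{0\})\ge1-\gamma$. Put
$$C_0=\frac{18r\ln(1/\eta)}{\gamma^2},\qquad\lambda=\frac{C_0k^2}T,\qquad\tau=\frac{\eta}{\ln(2rC_0k^2/\eta)}.$$
We will have $\lambda\le1/8$.

Let $p_i=a+i(1-a)/m$ for $0\le i\le m$. Let $V$ take these values, with $\mathbb P(V\ge p_i)=a/p_i$. Comparison with an integral gives $\mathbb EV\ge aH_a-\eta$.

Give each period $t$ an independent uniform label $g(t)$ from the $r$-element set
$$\{0\}\cup\{(j,l):0\le j<m,\ 1\le l\le m\}.$$
Periods labeled $0$ are *decoys*. Those labeled $(\cdot,l)$ form *column* $l$. The labeling is *balanced* if every label occurs at least $T/(2r)$ times. For large $T$ this has probability at least $1-\eta$.

*Step 2: Populations.* Given the labeling, define populations $l=0,1,\dots,m$. A customer in population $l$ is generated as follows.

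- Draw $V=p_i$. We call $i$ her type.
- Independently for each nonzero label $(j,l')$, draw $\theta_{(j,l')}$ from $\mu^0$ if $l'=l$ and $j<i$, and from $\mu^1$ otherwise. Set $\theta_0=r-\sum_{g\ne0}\theta_g\in[1,r]$.
- Put each period $t$ in her consideration set $A$ independently with probability $1-e^{-\lambda\theta_{g(t)}}$.
- Draw independent Gumbel variables $\zeta_0,\dots,\zeta_T$ of scale $\tau$. Set $v_t=V+2\eta+\zeta_t-\zeta_0$ on $A$ and $v_t=0$ elsewhere.

Write $R_l$ for the revenue in population $l$.

Given $V$ and $A$, the choice follows a logit model. Its derivative in a price direction $u$ has entries $q_t(\bar u-u_t)/\tau$, where $\bar u$ is the mean of $u$ under the choice law and $u_0=0$. The $\ell_1$ norm of this derivative is at most $\|u\|_\infty/\tau$. So Assumption 1 holds with constant $1/\tau$.

We use two approximations.

- The difference $\zeta_t-\zeta_0$ is logistic, and $\mathbb E|A|\le rC_0k^2$. Hence, except with probability $2rC_0k^2e^{-\eta/\tau}=\eta$,
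$$v_t\in[V+\eta,V+3\eta]\quad\text{for all }t\in A.\tag{6}$$
- Replacing $\mu^0$ by the point mass at $0$ changes a customer with probability at most $m\gamma=\eta$. We call the result the *idealized* population.

*Step 3: Revenue when $l$ is known.* Let the labeling be balanced and $l\ge1$. Charge $p_j$ on label $(j,l)$ and $1$ elsewhere.

An idealized customer of type $i$ considers no period cheaper than $p_i$. She considers one priced exactly $p_i$ except with probability $e^{-\lambda hT/(2r)}=\eta$: use label $(i,l)$ if $i<m$, and the decoys if $i=m$. Under (6) she then buys and pays at least $p_i$. Therefore
$$\sup_xR_l(x)\ge\mathbb EV-3\eta\ge aH_a-4\eta.\tag{7}$$

*Step 4: Revenue when $l$ is unknown.* We claim that for every labeling and every $x$,
$$\frac1m\sum_{l=1}^mR_l(x)\le a+8\eta.\tag{8}$$

Couple the idealized consideration sets of all types and all populations. Use common draws from $\mu^1$ and common standard exponential variables $E_t$, and include $t$ when $E_t<\lambda\theta_{g(t)}$. The set of type $0$ does not depend on $l$. In population $l$, raising the type only removes periods of column $l$ and adds decoys.

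Let $Y_i$ be the lowest price considered by type $i$, with $Y_i=\infty$ if her set is empty. Fix a cheapest non-decoy period considered by type $0$, if there is one. It belongs to just one column. For every other $l$, the sequence $Y_i$ is nonincreasing in $i$.

Under (6), type $i$ buys only if $Y_i\le p_i+3\eta$, and she pays at most $Y_i+2\eta$. Suppose $Y_i$ is nonincreasing, and let $i_0$ be the first type with $Y_{i_0}\le p_{i_0}+3\eta$. These payment bounds, averaged over types, total at most
$$(p_{i_0}+5\eta)\,\mathbb P(V\ge p_{i_0})\le a+5\eta.$$
They total zero if there is no such type. The exceptional column, the failure of (6), and the idealization each add at most $\eta$. This proves (8).

*Step 5: Probabilities of avoiding a set.* Fix $U\subseteq[T]$ independently of the labeling, and let $n_g$ count its periods with label $g$. Given $\theta$,
$$\mathbb P(A\cap U=\emptyset)=\exp\Big(-\lambda\sum_g\theta_gn_g\Big).$$
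Regard this as a function $\psi$ of one coordinate $\theta_g\in[0,1]$, $g\ne0$, with $\theta_0$ adjusting accordingly. It is a constant times $e^{-\lambda\theta_g(n_g-n_0)}$. It is also at most $e^{-\lambda n_0}$, because $\theta_0\ge1$. Taylor's theorem and moment matching give
$$\Big|\int\psi\,d\mu^0-\int\psi\,d\mu^1\Big|\le\frac{2(\lambda|n_g-n_0|)^k}{k!}\,e^{-\lambda n_0}.\tag{9}$$

Let $\alpha=\sqrt\lambda/2$. Averaging over the labeling,
$$\mathbb E\,e^{\pm\alpha(n_g-n_0)-\lambda n_0}=\Big(1+\frac{e^{\pm\alpha}+e^{\mp\alpha-\lambda}-2}{r}\Big)^{|U|}\le1,$$
because $2\cosh\alpha-2\le0.3\lambda\le e^{-\alpha}(1-e^{-\lambda})$. Also $|y|^k/k!\le\alpha^{-k}(e^{\alpha y}+e^{-\alpha y})$. Hence the right side of (9) has mean at most $4(4\lambda)^{k/2}$, whatever the size of $U$.

*Step 6: The data do not reveal $l$.* Fix a logged price vector, and condition on $V$ and $\zeta$. The customer buys the first member of $A$ in a list that does not depend on the labeling. Each purchase probability is therefore a difference of two probabilities of the form $\mathbb P(A\cap U=\emptyset)$.

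Populations $l$ and $0$ differ in the laws of at most $m$ coordinates $\theta_g$. Change these one at a time, and sum over periods and records. The total variation distance between the two datasets, averaged over the labeling, is at most
$$8mNT(4\lambda)^{k/2}.\tag{10}$$

Suppose (10) is at most $\eta$. Under population $0$ the output does not depend on $l$. By (8), the method's revenue averaged over the labeling and $l\in[m]$ is at most $a+9\eta$. Conditioning on balance adds at most $\eta$. Thus some balanced labeling and some $l$ satisfy both (7) and $\mathbb E R_l(\hat x_N)\le a+10\eta$.

*Step 7: Choice of $k$ and $\rho$.* If $\log_TN\le T^{1/5}$, take $k=\lceil4\log_TN\rceil+8$. For large $T$ we have $4\lambda\le T^{-1/2}$, so (10) is at most $8m/T\le\eta$.

Otherwise take $k=\lfloor\sqrt{T/(8C_0)}\rfloor$. Then (10) is at most $8mNT2^{-k/2}$, which is at most $\eta$ for $N\le e^{c\sqrt T}$, small $c$ and large $T$. In both cases $1/\tau\le C\ln(2+\log_TN)$.

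Finally, replace each customer with probability $1-\rho$ by one with $v=0$. This multiplies all revenues and the Lipschitz constant by $\rho$, and the bound (10) remains valid. Applying the same argument to these populations proves the theorem. ∎

### D. Proof of Theorem 6

Here the right price for the last period depends on information that appears only when many other prices match hidden levels.

*Step 1: Parameters.* Put
$$h=\frac\kappa{2T},\qquad k=\Big\lfloor\frac{\sqrt{T\kappa}}{40}\Big\rfloor,\qquad G=\lceil e^{200\kappa}\rceil,\qquad\sigma=\frac{1-a}{2G+2},$$
and take $\mu^0,\mu^1$ from Lemma 2.

Independently for each $t<T$, with probability $1/2$ call $t$ a decoy and set $p_t=1$. Otherwise draw $p_t$ uniformly from the levels $\{a+2j\sigma:1\le j\le G\}$. For large $T$, there are at least $T/4$ non-decoys with probability at least $3/4$.

For $u\in\{0,1\}$, form a random set $H$ by drawing $\theta\sim\mu^u$ and including each non-decoy independently with probability $\theta$. Let $z_u=\mathbb P(H=\emptyset)$ and $\bar z=(z_0+z_1)/2$. If there are at least $T/4$ non-decoys, then $z_0\ge e^{-3k\sqrt h}\ge e^{-\kappa/16}$ and $z_1\le e^{-\kappa/8}$. Since $\kappa\ge16$,
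$$z_0-z_1\ge\tfrac12e^{-\kappa/16}.\tag{11}$$

*Step 2: Populations.* Given $p$, population $u$ has three kinds of customers. Their probabilities are the weights below divided by the total weight $Z\le3$.

| Kind | $v_t$ for $t<T$ | $v_T$ | Weight |
|---|---|---|---|
| I | $p_t$ | $0$ | $1$ |
| II | $p_t-\sigma\mathbf 1[t\notin H]$ | $a$ | $\sigma$ |
| III | $0$ | $1$ | $\omega=\sigma a\bar z/(1-a)$ |

*Step 3: The populations need different decisions.* At prices $(p,x_T)$, kind I pays $\max_tp_t$, her largest valuation. Kind II pays $\max_{t\in H}p_t$ if $H\ne\emptyset$, and $a\mathbf 1[x_T=a]$ otherwise.

No other choice of the first $T-1$ prices earns more:

- If some $x_t\le p_t-\sigma$, kind I keeps a surplus of at least $\sigma$ and so pays at least $\sigma$ less. This offsets any gain from kind II, whose weight is $\sigma$.
- Otherwise kind II buys only in $H\cup\{T\}$, and neither kind pays more.

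Kind III is unaffected by these prices. Moreover,
$$Z\,R_u(p,x_T)=\text{const}_u+\sigma az_u\mathbf 1[x_T=a]+\omega x_T,$$
so $R_u(p,a)-R_u(p,1)=\sigma a(z_u-\bar z)/Z$. By (11), choosing $x_T>a$ in population $0$, or $x_T=a$ in population $1$, loses at least
$$\varepsilon_0=\sigma a\,e^{-\kappa/16}/12.$$

*Step 4: The data coincide.* Fix a logged vector $x$. Put $D_t=p_t-x_t$ and $D^*=\max_{t<T}D_t$. Call a non-decoy *live* if $D_t\ge D^*-\sigma$.

Kind II never chooses a period with $D_t<D^*-\sigma$. Her choice therefore depends on $H$ only through the live periods. If at most $k$ are live, her choice probabilities given $\theta$ are polynomials of degree at most $k$. Both populations then have the same $Q(x)$.

We bound the probability, over $p$, that at least $k$ periods are live. The variable $D^*$ has at most $T(G+1)$ possible values. Fix one such value $d$. Call $t$ *eligible* if some non-decoy level places $D_t$ in $[d-\sigma,d]$. At most one level does so. If an eligible period is a decoy, then $D_t>d$.

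Suppose $n$ periods are eligible. For $D^*=d$ with at least $k$ live periods, all $n$ must be non-decoys, and $k$ of them must take their specified levels. This has probability at most
$$2^{-n}\binom nkG^{-k}\le G^{-k}.$$

A union bound over $d$ and the records shows that the two data laws coincide except with probability $2NTG^{-(k-1)}$ over $p$ and the design. For large $T$ we have $k-1\ge\sqrt{T\kappa}/80$, so $(k-1)\ln G\ge2.5\ln N$. As $N\ge e^{\sqrt T}$, the exceptional probability is at most $1/4$.

*Step 5: Conclusion.* With probability at least $1/2$, (11) holds and the data laws coincide. On that event, for uniform $u$, any method loses at least $\varepsilon_0$ with probability at least $1/2$. Some population therefore has expected gap at least $\varepsilon_0/4\ge e^{-C\kappa}$. ∎
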